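\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newcommand{\T}{\mathrm{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf On the Optimal Convergence Order of Perturbed Regularized
Barzilai-Borwein Methods with Retards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized Barzilai-Borwein method with retards chooses, at every step, a regularization parameter and one of the last $d+1$ gradients. We determine how fast such a method can converge on a strictly convex quadratic whose initial gradient involves $n\ge2$ distinct eigenvalues. The choices may be fully adaptive, but every new parameter carries a random error of arbitrarily small fixed size. Almost surely, convergence is at best linear if $n\ge 2d+3$, and the best rate is $\exp(-\Theta(k^2))$ if $n=2d+2$. If $d+1\le n\le 2d+1$, the best R-order is exactly $q^{1/(d+1)}$, where $q>1$ solves $1+q+\dots+q^{n-1}=2d+2$. With unrestricted retards, the best R-order is $1+(1.2952\ldots+o(1))/n^2$. These results hold for every spectrum and every starting point. The optimal superlinear rates are attained by cyclic retards and a feedback rule for the parameter that uses the spectral data of the problem.
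\end{abstract}

\section{Introduction}\label{sec:intro}

We study the quadratic problem
\begin{equation}\label{eq:problem}
\min_{\x} f(\x)=\tfrac12\x^{\T}A\x-\mathbf{b}^{\T}\x
\end{equation}
with a symmetric positive definite matrix $A$, and the gradient iteration
\begin{equation}\label{eq:iteration}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k),\qquad k\ge0 .
\end{equation}
Throughout, $n\ge2$ is the number of distinct eigenvalues of $A$ in whose eigenspaces $\g_0$ has a nonzero component. The R-order of the iteration is $\liminf_k(\log(1/\|\g_k\|))^{1/k}$.

Steepest descent takes for $\alpha_k$ the Rayleigh quotient of $\g_k$ and settles into a linearly convergent zigzag \cite{Akaike}. Barzilai and Borwein (BB) \cite{BB} used $\g_{k-1}$ instead and obtained R-order $\sqrt2$ for $n=2$, apart from exceptional starting points. Their method converges R-linearly for every $n$ \cite{Raydan,DaiLiao}, and its sharp worst-case factor is now known \cite{YangYuan}. Friedlander et al.\ \cite{FMMR} allowed older gradients, and An and Xu \cite{AnXu} introduced a regularization parameter. Combining the two devices gives
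\begin{equation}\label{eq:family}
\alpha_k=\frac{\g_{v(k)}^{\T}A\g_{v(k)}+\tau_k\,\g_{v(k)}^{\T}A^2\g_{v(k)}}
{\g_{v(k)}^{\T}\g_{v(k)}+\tau_k\,\g_{v(k)}^{\T}A\g_{v(k)}},
\qquad \max\{0,k-d\}\le v(k)\le k,\quad \tau_k\ge0 .
\end{equation}
The choice $v(k)=k-1$ is the regularized BB (RBB) method in the form studied by Xu \cite{Xu}. As $\tau_k$ increases from $0$ to $\infty$, it runs through the step sizes between the two BB step sizes, a range also studied in \cite{DHL}. The choice $v(k)=\ell\lfloor k/\ell\rfloor$, $\tau_k=0$ is cyclic steepest descent (CSD) with cycle length $\ell$.

Xu \cite{Xu} derives a difference equation for a ratio $r_k$ of gradient components and argues that $\log r_k$ oscillates with amplitude of order $(\sqrt2)^k$ in every dimension. He extends this picture to longer delays, and treats $\tau_k$ as a means of controlling the forcing term of the equation. This raises a design question: how fast can the oscillation be made to grow, and the gradient to decay, by the best choice of delays and parameters?

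The earlier results that we know concern particular methods. From a simplified model, Dai and Fletcher \cite{DaiFletcher} predicted superlinear convergence for $n\le3$ in the case of BB and for $n<2\ell$ in the case of CSD, and linear convergence otherwise. Gu \cite{GuCSD} proved that CSD has R-order above one from almost every starting point when $n<2\ell$, and gave related results for Ritz step sizes \cite{GuRitz}. Exceptional starting points exist \cite{LiWang}. For BB with three unequally spaced eigenvalues, Gu \cite{GuBB} proved superlinear convergence on an open set of starting points. Li, Jiang and Hong \cite{LJH} constructed, for each $n\ge4$, an open set of problems on which BB is only linearly convergent.

We consider all rules for $v(k)$ and $\tau_k$ at once. Some restriction is needed, because exactly tuned parameters can make $\alpha_k$ equal to an eigenvalue and thereby reduce every problem to $n=2$ (Remark \ref{rem:exact}). In the spirit of smoothed analysis \cite{ST}, we require each new parameter to carry a random error of arbitrarily small fixed size. We call such rules \emph{admissible} (Definition \ref{def:adm}). Our results hold for every $A$ and every $\x_0$, and they fall into three groups.
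\begin{itemize}
\item \emph{The critical dimension is $2d+2$.} If $n\ge2d+3$, every admissible rule is almost surely at best linearly convergent. If $n=2d+2$, then almost surely $\log(1/\|\g_k\|)=O(k^2)$, and some admissible rule attains this rate. In particular, the RBB method with any admissible parameter scheme is at best linear for $n\ge5$.
\item \emph{The optimal R-order.} If $d+1\le n\le2d+1$, the largest R-order of an admissible rule is exactly $q^{1/(d+1)}$, where $q>1$ solves $1+q+\dots+q^{n-1}=2d+2$. With no bound on the retards, the best R-order is $1+(1.2952\ldots+o(1))/n^2$ as $n\to\infty$.
\item \emph{Dense spectra.} Fix $d$, the error size and the extreme eigenvalues. If the other eigenvalues are dense enough, then almost surely no admissible rule improves on the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ by a prescribed margin, even as $k\to\infty$. Here $\kappa$ is the ratio of the extreme eigenvalues.
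\end{itemize}
The rule that attains the superlinear bounds uses cyclic retards, the eigenvalues and the components of $\g_0$. It shows that the bounds are exact and is not proposed as a practical algorithm.

Section \ref{sec:analysis} proves the limits on superlinear convergence. Section \ref{sec:dense} treats dense spectra. Section \ref{sec:parameter} constructs the optimal parameters. Section \ref{sec:values} lists some numerical values and states what remains open.

\section{Convergence analysis}\label{sec:analysis}

We follow the logarithms of all $n$ gradient components. A step can strongly reduce a component only if that component dominated an earlier gradient. We show that each period of dominance can be used at most $d+1$ times, and then count the reductions that are available.

\subsection{Preliminary settings}\label{sec:prelim}

Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues present in $\g_0$, let $\Delta=\lambda_n-\lambda_1$, and let $g_k^{(i)}$ be the norm of the component of $\g_k$ that belongs to $\lambda_i$. Let $\mu_k$ and $V_k$ be the mean and variance of the eigenvalues under the weights $\pi_k^i=(g_k^{(i)})^2/\|\g_k\|^2$. With $v=v(k)$, formula \eqref{eq:family} reads
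\begin{equation}\label{eq:theta}
\alpha_k=\mu_v+\theta_k\frac{V_v}{\mu_v},\qquad
\theta_k=\frac{\tau_k\mu_v}{1+\tau_k\mu_v}\in[0,1).
\end{equation}
Thus $\theta_k$ is the relative position of $\alpha_k$ between the two BB values of $\g_v$, and $\alpha_k\in[\lambda_1,\lambda_n]$.

\begin{definition}\label{def:adm}
Let $d\in\{0,1,\dots,\infty\}$, and let $\F_k$ be the $\sigma$-field of all information available before step $k$. A rule is \emph{admissible with retard $d$} if there is a constant $D$ with the following property. At each step the rule selects, as a function of $\F_k$, an index $v(k)$ as in \eqref{eq:family} and one of two options:
\begin{itemize}
\item a \emph{repeated} step, in which $\tau_k=\tau_j$ for some $j<k$ with $v(j)=v(k)$;
\item a \emph{fresh} step, in which $\theta_k$ has conditional density at most $D$ given $\F_k$.
\end{itemize}
The rule may depend on $A$, $\mathbf b$ and $\x_0$ in any way.
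\end{definition}

Any scheme of the form \eqref{eq:family} becomes admissible if each new $\theta_k$ is replaced by a uniform point of an interval of length $1/D$ in $[0,1]$ that contains it. A rule is also admissible if its fresh $\tau_k$ lie in a fixed bounded interval and have uniformly bounded conditional densities. The error in $\alpha_k$ is proportional to $V_v$. It therefore vanishes as $\g_v$ approaches an eigenvector and does not by itself prevent superlinear convergence.

Define the \emph{depths}
\begin{equation}\label{eq:depth}
X_0^i=-2\log g_0^{(i)},\qquad
X_{k+1}^i=X_k^i+2\log\frac{\Delta}{|\alpha_k-\lambda_i|}.
\end{equation}
Each depth is nondecreasing in $k$. Let $m_k\le s_k$ be the two smallest depths at time $k$, let $i_k$ be an index with $X_k^{i_k}=m_k$, and put
\[
G_k=s_k-m_k,\qquad S_k=\sum_{i=1}^n(X_k^i-m_k).
\]
Logarithmic components go back to \cite{DaiFletcher}, and a sum like $S_k$ is used for $n=3$ in \cite{GuBB}. Since $g_{k+1}^{(i)}=|1-\lambda_i/\alpha_k|\,g_k^{(i)}$, we have
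\begin{equation}\label{eq:norm}
\|\g_k\|^2=\prod_{j<k}\Big(\frac{\Delta}{\alpha_j}\Big)^2\sum_i e^{-X_k^i},
\qquad\text{so}\qquad
\Big|2\log\frac1{\|\g_k\|}-m_k\Big|\le C(k+1).
\end{equation}
In this section $c,C,C_0$ are positive constants that depend only on the eigenvalues. Constants in $O(\cdot)$ may also depend on the rule, the starting point and the realization.

\subsection{Properties of the depths}\label{sec:depths}

\begin{lemma}\label{lem:step}
For an admissible rule all depths are almost surely finite. There are random variables $e_k\ge0$ such that, with $v=v(k)$,
\begin{align}
2G_v-C_0\le X_{k+1}^{i}-X_k^{i}&\le 2G_v+e_k &&\text{for } i=i_v,\label{eq:leader}\\
X_{k+1}^i-X_k^i&\le e_k &&\text{for } i\ne i_v.\label{eq:others}
\end{align}
Almost surely $\sum_{k<K}e_k=O(K\log K)$. If $d<\infty$, then almost surely $\sum_{k<K}e_k\le C_1K$ for all large $K$, where $C_1$ depends only on the eigenvalues, $d$ and $D$.
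\end{lemma}

\begin{proof}
The largest weight $\pi_v^{i_v}$ is at least $1/n$, and the second largest equals $\pi_v^{i_v}e^{-G_v}$. From $V_v=\sum_{i<j}\pi_v^i\pi_v^j(\lambda_i-\lambda_j)^2$ we get $ce^{-G_v}\le V_v\le Ce^{-G_v}$. Also $|\mu_v-\lambda_{i_v}|\le Ce^{-G_v}$. Hence \eqref{eq:theta} gives
\begin{equation}\label{eq:close}
|\alpha_k-\lambda_{i_v}|\le Ce^{-G_v},
\end{equation}
which is the lower bound in \eqref{eq:leader}.

Put $t_i=\mu_v(\lambda_i-\mu_v)/V_v$ and $\zeta_k=\min\{1,\min_i|\theta_k-t_i|\}$. Then, for every $i$,
\begin{equation}\label{eq:far}
|\alpha_k-\lambda_i|=\frac{V_v}{\mu_v}|\theta_k-t_i|\ge\frac{V_v\zeta_k}{\lambda_n}\ge c\,\zeta_ke^{-G_v}.
\end{equation}
Let $i\ne i_v$. If $G_v$ exceeds a suitable constant, \eqref{eq:close} gives $|\alpha_k-\lambda_i|\ge c$. Otherwise \eqref{eq:far} gives $|\alpha_k-\lambda_i|\ge c\zeta_k$. So the upper bounds in \eqref{eq:leader} and \eqref{eq:others} hold with $e_k=C+2\log(1/\zeta_k)$.

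The $t_i$ are $\F_k$-measurable. At a fresh step, therefore, $\mathbb P(\zeta_k<t\mid\F_k)\le2nDt$ for $0<t\le1$. A repeated step has the same $\zeta_k$ as an earlier fresh step. By induction, almost surely all $\zeta_k$ are positive and all depths are finite. By the Borel--Cantelli lemma, $\zeta_k\ge k^{-2}$ at all but finitely many fresh steps. Hence $\max_{k<K}e_k=O(\log K)$.

At a fresh step we also have $\mathbb E(\zeta_k^{-1/2}\mid\F_k)\le1+2nD$. The product of $\zeta_k^{-1/2}$ over the fresh steps $k<K$ thus has mean at most $(1+2nD)^K$. By Markov's inequality and the Borel--Cantelli lemma, it is eventually at most $(2+4nD)^K$. If $d<\infty$, each index $v$ serves at most $d+1$ steps. So almost surely
\begin{equation}\label{eq:zeta}
\prod_{k<K}\zeta_k\ge(2+4nD)^{-(2d+2)K}\quad\text{for all large }K,
\end{equation}
which proves the last claim.
\end{proof}

Let $I_t=[m_t,s_t)$. A level $y$ lies in $I_t$ exactly when $i_t$ is the only component whose depth at time $t$ is at most $y$. Call step $k$ \emph{effective} if $G_{v(k)}\ge C_0$.

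\begin{lemma}\label{lem:levels}
\begin{enumerate}
\item[(a)] If $I_t\cap I_{t'}\ne\emptyset$, then $i_t=i_{t'}$.
\item[(b)] If step $k$ is effective, then $I_{v(k)}\subset[m_0,m_{k+1})$.
\item[(c)] Each level $y$ lies in $I_{v(k)}$ for at most $d+1$ effective steps $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t\le t'$ and $y\in I_t\cap I_{t'}$. Every component other than $i_t$ has depth above $y$ at time $t$, hence also at time $t'$. So $i_{t'}=i_t$.

(b) Let $v=v(k)$. By \eqref{eq:leader}, $X_{k+1}^{i_v}\ge m_v+2G_v-C_0\ge s_v$. The other depths are at least $s_v$ already at time $v$. So $m_{k+1}\ge s_v$.

(c) Let $k$ be the first such step. By (b), $m_{k+1}>y$. If $k'\ge k+d+1$, then $v(k')\ge k+1$, and so $y\notin I_{v(k')}$.
\end{proof}

For $\ell\ge1$ and $u\ge0$ put
\[
\varphi(\ell,u)=\log\big(1+2\ell(e^u-1)\big).
\]
This function is nondecreasing in $\ell$ and concave in $u$.

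\begin{lemma}\label{lem:count}
Fix $K\ge1$, and let
\[
E=1+S_0+\sum_{k<K}(e_k+2C_0),\qquad U=\log\frac{m_K-m_0+E}{E}.
\]
There is a finite family of pairs $(\ell_J,u_J)$ with $1\le\ell_J\le d+1$ and $u_J>0$ such that
\begin{equation}\label{eq:count}
\sum_J\ell_J\le K,\qquad \sum_Ju_J\le U,\qquad
n(U-\log2)\le\sum_J\varphi(\ell_J,u_J).
\end{equation}
The number of pairs is at most the number of distinct indices among $v(0),\dots,v(K-1)$.
\end{lemma}

\begin{proof}
Add a common constant to all depths so that $m_0=E$. Then $U=\log(m_K/E)$. For each $i$, take the union of the intervals $I_{v(k)}$ over the effective steps $k<K$ with $i_{v(k)}=i$. Split this union into its connected components $J=[y_J,y_J+H_J)$, and say that these belong to $i$. By Lemma \ref{lem:levels}(a,b), all the intervals $J$ are disjoint and lie in $[E,m_K)$. Their number is at most the number of distinct indices $v(k)$.

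Put $u_J=\log(1+H_J/y_J)=\int_J dy/y$. Then $\sum_Ju_J\le U$. Let $\ell_J$ be the smaller of $d+1$ and the number of effective steps $k<K$ with $I_{v(k)}\subset J$. Then $\sum_J\ell_J\le K$. Each of these steps has $G_{v(k)}\le H_J$. Together with Lemma \ref{lem:levels}(c), this shows that the sum of $G_{v(k)}$ over these steps is at most $\ell_JH_J$.

Fix $i$, list its intervals as $J_1,\dots,J_r$ from left to right, and put
\[
W_s=2E+\sum_{t\le s}2\ell_{J_t}H_{J_t},\qquad 0\le s\le r.
\]
The left endpoint $y_{J_s}$ equals $m_v=X_v^i$ for some $v<K$. By Lemma \ref{lem:levels}(b), an effective step $k<v$ with $i_{v(k)}=i$ has its interval below $m_v$, hence in one of $J_1,\dots,J_{s-1}$. Summing \eqref{eq:leader} and \eqref{eq:others} over $k<v$ gives $y_{J_s}\le W_{s-1}$. Summing over $k<K$ gives $m_K\le X_K^i\le W_r$. Therefore
\[
U-\log2\le\log\frac{W_r}{W_0}
=\sum_{s=1}^r\log\Big(1+\frac{2\ell_{J_s}H_{J_s}}{W_{s-1}}\Big)
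\le\sum_{s=1}^r\varphi(\ell_{J_s},u_{J_s}).
\]
Now sum over $i$.
\end{proof}

It remains to maximize $U/K$ under the constraints \eqref{eq:count}. For real $\ell>n/2$, define $q_n(\ell)>1$ and $\rho_n(\ell)$ by
\begin{equation}\label{eq:q}
1+q_n(\ell)+\dots+q_n(\ell)^{n-1}=2\ell,\qquad \rho_n(\ell)=q_n(\ell)^{1/\ell}.
\end{equation}
Let $h(t)=t/(1-e^{-t})$ for $t>0$. The identities
\[
h(t)=t+\frac{t}{e^t-1}=1+\frac t2+\sum_{j\ge1}\frac{2t^2}{t^2+4\pi^2j^2}
\]
show that $\frac12<h'(t)<\min\{1,\frac12+\frac t6\}$. Hence $h(nu)-h(u)$ increases strictly from $0$ to $\infty$. Define $u_n$ and $\ell_n$ by
\begin{equation}\label{eq:ln}
h(nu_n)-h(u_n)=1,\qquad \log q_n(\ell_n)=u_n .
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $\bar\ell>n/2$, $q=q_n(\bar\ell)$ and $a=\sum_{j=0}^{n-1}q^{-j}\in(1,n)$. Consider the inequality
\begin{equation}\label{eq:tangent}
\varphi(\ell,u)\le au+(n-a)\,\ell\log\rho_n(\bar\ell)\qquad\text{for all }u\ge0 .
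\end{equation}
It holds for $\ell=\bar\ell$. It holds for $1\le\ell\le\bar\ell$ if $\bar\ell\le\ell_n$, and for all $\ell\ge1$ if $\bar\ell=\ell_n$. Moreover, $\ell_n>n$.
\end{lemma}

\begin{proof}
Let $\bar u=\log q$ and $\bar M=2\bar\ell$. By \eqref{eq:q}, $\varphi(\bar\ell,\bar u)=n\bar u$ and $\partial_u\varphi(\bar\ell,\bar u)=\bar Mq^{1-n}=a$. Concavity in $u$ gives \eqref{eq:tangent} for $\ell=\bar\ell$, with equality at $\bar u$.

For $M\ge1$ put $\psi(M)=\max_{u\ge0}\{\log(1+M(e^u-1))-au\}$. Then $\psi(\bar M)=(n-a)\bar u$, and \eqref{eq:tangent} says that $\psi(M)/M\le\psi(\bar M)/\bar M$ for $M=2\ell$. For $M\le a$ we have $\psi(M)=0$. For $M>a$ the maximum is attained at $e^u=a(M-1)/(M(a-1))$, and
\[
\psi'(M)=\frac{M-a}{M(M-1)},\qquad
\psi''(M)=\frac{2aM-M^2-a}{M^2(M-1)^2}.
\]
The derivative of $\psi(M)/M$ has the sign of $\chi=M\psi'-\psi$. Since $\chi(a)=0$ and $\chi'=M\psi''$, the function $\chi$ first increases and then decreases on $[a,\infty)$. So $\psi(M)/M$ is nondecreasing up to $\bar M$ if $\chi(\bar M)\ge0$, and it has its global maximum at $\bar M$ if $\chi(\bar M)=0$. Using $(\bar M-a)/(\bar M-1)=1-q^{-n}$, we find
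\[
\chi(\bar M)=1-q^{-n}-(n-a)\bar u=(1-q^{-n})\big(1-h(n\bar u)+h(\bar u)\big).
\]
By \eqref{eq:ln}, this is nonnegative for $\bar\ell\le\ell_n$ and zero for $\bar\ell=\ell_n$.

Finally, let $u=\log q_n(n)$ and $w=(n-1)u$. The bound on $h'$ gives
\[
h(nu)-h(u)\le\frac w2+\frac{n+1}{n-1}\cdot\frac{w^2}{12}.
\]
The arithmetic--geometric mean inequality in \eqref{eq:q} gives $w\le2\log2$, so the right side is below $1$ for $n\ge4$. For $n=2$ and $n=3$ we have $q_n(n)=3$ and $q_n(n)=(\sqrt{21}-1)/2$. In both cases $w<1.2$, and the right side is again below $1$. Hence $u<u_n$, that is, $n<\ell_n$.
\end{proof}

\subsection{Limits on convergence in any dimension}\label{sec:limits}

\begin{theorem}\label{thm:threshold}
Let $d<\infty$. For every starting point and every admissible rule with retard $d$, the following hold almost surely.
\begin{enumerate}
\item[(a)] If $n\ge2d+3$, then $\liminf_k\|\g_k\|^{1/k}\ge c_1$, where $c_1>0$ depends only on the eigenvalues, $d$ and $D$.
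\item[(b)] If $n=2d+2$, then $\log(1/\|\g_k\|)=O(k^2)$.
\end{enumerate}
In both cases $S_k=O(k)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:levels}(b,c),
\[
\sum_{k<K}G_{v(k)}\le(d+1)(m_K-m_0)+C_0K .
\]
Sum the upper bounds \eqref{eq:leader} and \eqref{eq:others} over $i$ and over $k<K$. For every $n$, this gives
\begin{equation}\label{eq:balance}
(n-2d-2)(m_K-m_0)+S_K\le S_0+2C_0K+n\sum_{k<K}e_k .
\end{equation}
By Lemma \ref{lem:step}, the right side is eventually at most $S_0+(2C_0+nC_1)K$. If $n\ge2d+2$, both terms on the left are nonnegative, so $S_K=O(K)$. If $n\ge2d+3$, the same bound holds for $m_K-m_0$, and (a) follows from \eqref{eq:norm}.

For (b), at least one of the two components of smallest depth at time $k$ differs from $i_{v(k)}$. By \eqref{eq:others}, $m_{k+1}\le s_k+e_k\le m_k+S_k+e_k$. Summation gives $m_K=O(K^2)$.
\end{proof}

Linear convergence itself is always available. With $v(k)=k$, the step size lies between $1/\lambda_n$ and the exact line search step size, so $f-\min f$ decreases by a fixed factor at each step.

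\begin{theorem}\label{thm:order}
Let $n\le2d+1$, where $d=\infty$ is allowed, and let $\bar\ell=\min\{d+1,\ell_n\}$. For every starting point and every admissible rule with retard $d$, almost surely
\[
\log(1/\|\g_k\|)=O\big(\rho_n(\bar\ell)^k\,k\log k\big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tangent}, inequality \eqref{eq:tangent} applies to every pair $(\ell_J,u_J)$ of Lemma \ref{lem:count}. Hence
\[
n(U-\log2)\le aU+(n-a)K\log\rho_n(\bar\ell).
\]
Since $a<n$, this gives $U\le K\log\rho_n(\bar\ell)+O(1)$. Now $m_K-m_0\le Ee^U$, and $E=O(K\log K)$ by Lemma \ref{lem:step}. Apply \eqref{eq:norm}.
\end{proof}

\subsubsection{Several special cases}\label{sec:special}

For $d=1$ the family contains the RBB method and the alternate step method \cite{DaiAS}. Every admissible rule then has R-order at most $\sqrt3$ for $n=2$, and at most $((\sqrt{13}-1)/2)^{1/2}=1.141\ldots$ for $n=3$. It cannot have R-order above one for $n=4$, and it is at best linear for $n\ge5$. This applies, for example, to RBB with independent $\tau_k$ uniform on $[0,\eta]$, however small $\eta>0$ is. For this perturbation of BB, the linear side of the prediction in \cite{DaiFletcher} thus holds on every spectrum with $n\ge5$.

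The ratio studied in \cite{Xu} is $r_k=\sum_{i>1}(g_k^{(i)})^2/(g_k^{(1)})^2$, so $|\log r_k|\le S_k+\log n$. For an admissible RBB scheme, Theorem \ref{thm:threshold} gives $|\log r_k|=O(k)$ when $n\ge4$. When $n=3$, Theorem \ref{thm:order} and \eqref{eq:balance} give $|\log r_k|=O(1.15^k)$. Under perturbation, an amplitude of order $(\sqrt2)^k$ is therefore confined to $n=2$. Likewise, a constant delay $d$ cannot produce an exponentially growing oscillation of $\log r_k$ once $n\ge2d+2$.

\section{A unified bound for dense spectra}\label{sec:dense}

The constant in Theorem \ref{thm:threshold}(a) depends on all eigenvalues. For a dense spectrum it can be replaced by nearly the Chebyshev factor. The classical lower bound for Krylov methods does not give this, because it applies only while $k<n$.

\begin{theorem}\label{thm:dense}
Fix $d<\infty$, $D$, $\varepsilon>0$ and $0<\lambda_{\min}<\lambda_{\max}$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There is $\delta>0$ with the following property. If $\lambda_1=\lambda_{\min}$, $\lambda_n=\lambda_{\max}$ and $\lambda_{i+1}-\lambda_i\le\delta$ for all $i$, then every admissible rule with retard $d$ and constant $D$ satisfies, almost surely,
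\[
\liminf_{k\to\infty}\|\g_k\|^{1/k}\ge\sigma-\varepsilon .
\]
\end{theorem}

\begin{proof}
In this proof $c$ and $C$ depend only on $\lambda_{\min}$, $\lambda_{\max}$ and $d$. The sequence $N_k=\sum_ie^{-X_k^i}$ is nonincreasing. With $v=v(k)$, \eqref{eq:depth} and \eqref{eq:theta} give
\[
N_{k+1}\le N_v\,\frac{V_v+(\alpha_k-\mu_v)^2}{\Delta^2}\le CV_vN_v .
\]
Write each $N_{k+1}/N_{v(k)}$ as a product of ratios $N_{j+1}/N_j\le1$. Each such ratio occurs for at most $d+1$ values of $k$. With \eqref{eq:norm}, this yields
\begin{equation}\label{eq:variance}
\prod_{k<K}V_{v(k)}\ge C^{-K}\Big(\frac{N_K}{N_0}\Big)^{d+1}
\ge c^K\Big(\frac{\|\g_K\|}{\|\g_0\|}\Big)^{2d+2}.
\end{equation}

Fix an integer $L>2d+2$. Let $\xi$ be an affine map of $[1/\lambda_{\max},1/\lambda_{\min}]$ onto $[-1,1]$. Choose $\nu_1,\dots,\nu_L$ so that the numbers $\xi(1/\nu_i)$ are the zeros of the Chebyshev polynomial $T_L$. We have $|T_L(\xi(0))|\le\sigma^{-L}$. On $[-1,1]$, the formula $T_L(\cos\phi)=\cos L\phi$ shows that $|T_L|$ is at least $2/\pi$ times the distance to the nearest zero. So, for $\alpha\in[\lambda_{\min},\lambda_{\max}]$,
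\begin{equation}\label{eq:cheb}
\prod_{i=1}^L\Big|1-\frac{\nu_i}{\alpha}\Big|
=\frac{|T_L(\xi(1/\alpha))|}{|T_L(\xi(0))|}
\ge c\,\sigma^L\min_i|\alpha-\nu_i| .
\end{equation}
The left side divided by $\min_i|\alpha-\nu_i|$ equals $\alpha^{-L}$ times the product of the $L-1$ largest distances $|\alpha-\nu_i|$. This is continuous in $(\alpha,\nu)$. If $\delta$ is small, we can therefore replace the $\nu_i$ by $L$ distinct eigenvalues and keep the lower bound in \eqref{eq:cheb}, with $c/2$ in place of $c$.

Define $\zeta_k$ using only these $L$ eigenvalues. Then \eqref{eq:zeta} holds with $L$ in place of $n$, and the distance from $\alpha_k$ to these eigenvalues is at least $V_{v(k)}\zeta_k/\lambda_{\max}$. Multiplying the $L$ selected gradient components, we obtain
\[
\|\g_K\|^L\ge\prod_{i\text{ selected}}g_0^{(i)}\cdot(c\,\sigma^L)^K\prod_{k<K}V_{v(k)}\zeta_k .
\]
By \eqref{eq:variance} and \eqref{eq:zeta}, almost surely
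\[
\liminf_K\|\g_K\|^{1/K}\ge\big(c\,\sigma^L(2+4LD)^{-2d-2}\big)^{1/(L-2d-2)} .
\]
The right side tends to $\sigma$ as $L\to\infty$. Choose first $L$ and then $\delta$.
\end{proof}

\section{Selecting regularization parameter}\label{sec:parameter}

We now show that the superlinear bounds are attained. Fix an integer $\ell\ge1$, put $M=2\ell$, and fix a nonempty bounded open interval $\mathcal T\subset(0,\infty)$. The interval may be arbitrarily short and arbitrarily close to $0$.

We use cyclic retards. In cycle $j$ we choose one parameter, now written $\tau_j\in\mathcal T$, compute the value $\beta_j$ of \eqref{eq:family} from $\g_{j\ell}$, and use it for $\ell$ steps. The retard is $\ell-1$. The depth vectors $Z_j=X_{j\ell}$ satisfy $\beta_j=R_{\tau_j}(Z_j)$ and $Z_{j+1}=\Phi_{\tau_j}(Z_j)$, where
\begin{equation}\label{eq:map}
R_\tau(z)=\frac{\sum_i\lambda_i(1+\tau\lambda_i)e^{-z^i}}{\sum_i(1+\tau\lambda_i)e^{-z^i}},
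\qquad
\Phi_\tau(z)^i=z^i+M\log\frac{\Delta}{|\lambda_i-R_\tau(z)|}.
\end{equation}
The map $\Phi_\tau$ commutes with adding multiples of $\one=(1,\dots,1)$. By \eqref{eq:theta}, $R_\tau(z)$ is strictly increasing in $\tau$. For $p\ne p'$ we write
\[
\omega_{pp'}(\tau)=\log\frac{1+\tau\lambda_p}{1+\tau\lambda_{p'}},
\]
which is strictly monotone in $\tau$.

Equality in Lemmas \ref{lem:count} and \ref{lem:tangent} suggests that the components should dominate in turn, with depths in geometric progression. We first show that such a configuration can be reached from every starting point. We then hold the iteration near it by small corrections of the parameter. The idea of stabilizing an unstable orbit in this way is due to Ott, Grebogi and Yorke \cite{OGY}.

\subsection{Independent parameters}\label{sec:iid}

The next lemma compares the Jacobian of \eqref{eq:map} with its number of inverse branches. For unregularized CSD and almost every starting point, the resulting doubly exponential convergence is Gu's theorem \cite{GuCSD}, and we claim no novelty for this count. Its main use here is Lemma \ref{lem:hit}. A \emph{spectral gap} is one of the intervals $(\lambda_i,\lambda_{i+1})$.

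\begin{lemma}\label{lem:volume}
Let the $\tau_j$ be independent and uniform on $\mathcal T$, and fix any starting point. Suppose that for each $j$ there is a nonrandom set of at most $B$ spectral gaps whose union almost surely contains $\beta_j$. If $0<r<((M-1)/B)^{1/(n-1)}$, then almost surely $S_{j\ell}>r^j$ for all large $j$.
\end{lemma}

\begin{proof}
We work in $\R^n/\R\one$ with Lebesgue measure. Write $\beta=R_\tau(z)$, and let $\pi^i$ be the normalized weights $(1+\tau\lambda_i)e^{-z^i}$. The derivative of $\Phi_\tau$ is $I-M\mathbf u\mathbf w^{\T}$, where $u_i=1/(\lambda_i-\beta)$ and $w_i=\pi^i(\lambda_i-\beta)$. Since $\mathbf w^{\T}\one=0$ and $\mathbf w^{\T}\mathbf u=1$, its determinant on the quotient is $1-M$.

If $\Phi_\tau(z)=z'$, then $z'$ and $\beta$ determine $z$, and
\[
\sum_i(1+\tau\lambda_i)e^{-z'^i}(\lambda_i-\beta)^{1-M}=0 .
\]
As $M$ is even, the left side is strictly increasing in $\beta$ on each spectral gap. So $\Phi_\tau$ is injective on the set where $R_\tau$ lies in a given gap.

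The vector $(\beta_0,\dots,\beta_{n-2})$ has a density, because each $\beta_j$ has a conditional density. The partial derivative of $Z_{n-1}$ with respect to $\beta_j$ is $M(1/(\lambda_i-\beta_j))_i$. For distinct $\beta_j$, these $n-1$ vectors and $\one$ are linearly independent. Indeed, a nonzero function $c+\sum_jc_j/(\lambda-\beta_j)$ has at most $n-1$ zeros. Hence $Z_{n-1}$ has a density $F$ on the quotient, and it is independent of the later parameters.

Condition on those parameters and change variables. For every measurable set $Q$, every $L>0$ and every $j\ge n-1$,
\[
\mathbb P\big(Z_j\in Q,\ F(Z_{n-1})\le L\big)\le L\,|Q|\Big(\frac{B}{M-1}\Big)^{j-n+1}.
\]
The event $S_{j\ell}\le r^j$ corresponds to a set with $|Q|=O(r^{j(n-1)})$, so these probabilities are summable. Apply the Borel--Cantelli lemma and let $L\to\infty$.
\end{proof}

\begin{remark}\label{rem:iid}
The hypothesis always holds with $B=n-1$. For $n<2\ell$, \eqref{eq:balance} and \eqref{eq:norm} then give R-order at least $((2\ell-1)/(n-1))^{1/(\ell(n-1))}>1$, almost surely from every starting point. This rule uses no spectral information. With $\ell=n$ its R-order is at least $2^{1/(n(n-1))}$.
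\end{remark}

\begin{lemma}\label{lem:hit}
Let $n\ge3$ and $\ell\ge2$. For every starting point there are $\tau_0,\dots,\tau_j\in\mathcal T$ such that $\beta_j\in\{\lambda_2,\dots,\lambda_{n-1}\}$.
\end{lemma}

\begin{proof}
Suppose not. The values $\lambda_1$ and $\lambda_n$ are never taken, so each $\beta_j$ is a continuous function on the connected set $\mathcal T^{j+1}$ that avoids all eigenvalues. It therefore stays in one spectral gap. Take independent uniform parameters. Lemma \ref{lem:volume} with $B=1$ gives $S_{j\ell}>r^j$ eventually, for each $r<(M-1)^{1/(n-1)}$.

If $n\ge M$, this contradicts the bound $S_k=O(k)$ of Theorem \ref{thm:threshold}. Let $n<M$ and $q=q_n(\ell)$. For $K=j\ell$, Lemma \ref{lem:count} has at most $j$ pairs, each with $\ell_J\le\ell$. Inequality \eqref{eq:tangent} with $\bar\ell=\ell$ gives
\[
n(U-\log2)\le aU+(n-a)\,j\log q .
\]
So $m_{j\ell}=O(jq^j)$, and \eqref{eq:balance} gives $S_{j\ell}=O(jq^j)$. Since $n\ge3$, we have $q^{n-1}<q+\dots+q^{n-1}=M-1$. This is again a contradiction.
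\end{proof}

Repeated use of Lemma \ref{lem:hit} removes all interior components in finitely many cycles. When only $\lambda_1$ and $\lambda_n$ remain, the difference $y_j=Z_j^n-Z_j^1$ satisfies
\begin{equation}\label{eq:pair}
\log\frac{\beta_j-\lambda_1}{\lambda_n-\beta_j}=-y_j+\omega_{n1}(\tau_j),
\qquad y_{j+1}=(1-M)y_j+M\omega_{n1}(\tau_j).
\end{equation}
From then on, alternate two fixed parameters in $\mathcal T$. Choose them so that the current $y_j$ is not a fixed point of the resulting two-cycle map $y\mapsto(M-1)^2y+\text{const}$. Then $|y_j|\to\infty$, and the signs eventually alternate. If $\ell\ge2$, then $|y_j|$ grows like $(M-1)^j$. We call this run the \emph{reduced run} and denote its data by $\tilde\beta_j$, $\tilde Z_j^1$, $\tilde Z_j^n$ and $y_j$. It is defined whenever $n=2$ or $\ell\ge2$.

\begin{remark}\label{rem:exact}
For $\ell=2$, the reduced run has retard $1$ and $|y_j|$ of order $3^j$. Its R-order is thus at least $\sqrt3$, for every $n$ and every starting point. Theorems \ref{thm:threshold} and \ref{thm:order} therefore fail if exactly tuned parameters are allowed.
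\end{remark}

\subsection{An optimal feedback rule}\label{sec:feedback}

In the rest of this section $2\le n\le M$, and constants may depend on $\ell$, $\mathcal T$ and the starting point. Replacing the exact eliminations of the reduced run by approximate ones lets us prescribe the interior depths.

\begin{lemma}\label{lem:entry}
Let $N\to\infty$ through indices for which $y_N\to+\infty$. Let $c>0$, and let $z_N\in\R^n$ satisfy
\[
z_N^n-z_N^1=y_N,\qquad z_N^i-z_N^n\ge c\,y_N\quad(1<i<n).
\]
For each large $N$ there are parameters $\tau_0,\dots,\tau_{N-1}\in\mathcal T$, depending on $N$, such that no $\beta_j$ with $j<N$ is an eigenvalue and $Z_N-z_N\to0$ in $\R^n/\R\one$.
\end{lemma}

\begin{proof}
For $n=2$ take the reduced run. Let $n\ge3$. Then $\ell\ge2$, and so $y_N/N\to\infty$. Normalize $z_N$ so that $z_N^1=\tilde Z_N^1$ and $z_N^n=\tilde Z_N^n$.

By \eqref{eq:pair}, $\tilde\beta_j$ approaches $\{\lambda_1,\lambda_n\}$. Fix $N_0$ such that, for $j\ge N_0$, the reduced run is in its alternating phase and $\tilde\beta_j$ is bounded away from the interior eigenvalues. For small $\epsilon_2,\dots,\epsilon_{n-1}>0$, prescribe
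\[
\beta_j=\lambda_i+\epsilon_i\ \text{ if }\tilde\beta_j=\lambda_i\text{ for some }i,
\qquad \beta_j=\tilde\beta_j\ \text{ otherwise}.
\]
Let $k_i\ge1$ be the number of cycles with $\tilde\beta_j=\lambda_i$. For $j\ge N_0$, the depths produced by these values satisfy
\begin{align*}
Z_j^i&=\tilde Z_j^i+O(|\epsilon|) &&(i=1,n),\\
Z_j^i&=Mk_i\log(1/\epsilon_i)+b_j^i+O(|\epsilon|) &&(1<i<n).
\end{align*}
The errors are uniform in $j$, and $b_j^i=O(j)$ does not depend on $\epsilon$. Define $\epsilon_i$ by $Mk_i\log(1/\epsilon_i)+b_N^i=z_N^i$. Since $z_N^i\ge Z_0^n+c\,y_N$, we have $\epsilon\to0$ as $N\to\infty$. Hence $Z_N-z_N\to0$, and no $\beta_j$ is an eigenvalue.

It remains to show that each prescribed $\beta_j$ equals $R_\tau(Z_j)$ for some $\tau\in\mathcal T$. For $j<N_0$, the value $\tilde\beta_j$ lies strictly inside the interval of values available to the reduced run. As $\epsilon\to0$, the gradient $\g_{j\ell}$ converges to that of the reduced run, and $\beta_j\to\tilde\beta_j$. So $\beta_j$ is available for large $N$.

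For $N_0\le j<N$ and $1<i<n$, monotonicity of the depths gives
\[
Z_j^i\ge z_N^i-O(N)\ge\max\{Z_j^1,Z_j^n\}+c\,y_N-O(N).
\]
Therefore, uniformly in these $j$ and in $\tau\in\mathcal T$,
\[
\log\frac{R_\tau(Z_j)-\lambda_1}{\lambda_n-R_\tau(Z_j)}
=\log\frac{\sum_i(\lambda_i-\lambda_1)(1+\tau\lambda_i)e^{-Z_j^i}}
{\sum_i(\lambda_n-\lambda_i)(1+\tau\lambda_i)e^{-Z_j^i}}
=-y_j+\omega_{n1}(\tau)+o(1).
\]
By \eqref{eq:pair}, the required value is $-y_j+\omega_{n1}(\tau')$, where $\tau'$ is one of two fixed interior points of $\mathcal T$. The intermediate value theorem provides $\tau$.
\end{proof}

When the depths are far apart, $\Phi_\tau$ is nearly affine. For $p\ne p'$ define the affine map $\Lambda=\Lambda_{p,p',\tau}$ by
\begin{equation}\label{eq:affine}
\begin{aligned}
\Lambda(z)^p&=z^p+M(z^{p'}-z^p)+M\log\frac{\Delta}{|\lambda_{p'}-\lambda_p|}+M\omega_{pp'}(\tau),\\
\Lambda(z)^i&=z^i+M\log\frac{\Delta}{|\lambda_i-\lambda_p|}\qquad(i\ne p).
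\end{aligned}
\end{equation}
Its linear part is a simplified model of the kind used in \cite{DaiFletcher}. Suppose that $z^p<z^{p'}$ are the two smallest entries of $z$, and that any two entries differ by at least $\gamma$. Then \eqref{eq:map} gives
\[
R_\tau(z)-\lambda_p=(\lambda_{p'}-\lambda_p)\,e^{-(z^{p'}-z^p)-\omega_{pp'}(\tau)}\big(1+O(e^{-\gamma})\big).
\]
Hence, for large $\gamma$ and uniformly in $\tau\in\mathcal T$,
\begin{equation}\label{eq:approx}
\|\Phi_\tau(z)-\Lambda_{p,p',\tau}(z)\|_\infty\le Ce^{-\gamma}.
\end{equation}

\begin{lemma}\label{lem:reference}
There are indices $p_j\ne p_j'$, parameters $\bar\tau_j$ from a finite subset of $\mathcal T$, and vectors $Y_j(t)$ affine in $t$, for $j\ge-2$, such that $Y_{j+1}=\Lambda_{p_j,p_j',\bar\tau_j}(Y_j)$ and the following hold for all large $t$.
\begin{enumerate}
\item[(a)] The two smallest entries of $Y_j$ are $Y_j^{p_j}<Y_j^{p_j'}$, and $(p_{-2},p_{-2}')=(1,n)$.
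\item[(b)] Any two entries of $Y_j$ differ by at least $c\,t\,q_n(\ell)^j$ if $n<M$, and by at least $c\,(t+j)$ if $n=M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge0$, let $p_j$ run periodically through a cyclic ordering of $\{1,\dots,n\}$ with $p_0=1$. Let $p_j'=p_{j+1}$, and let $\bar\tau_j$ have period $n$. Put $\gamma_j^i=Y_j^{p_{j+i}}-Y_j^{p_{j+i-1}}$ for $1\le i\le n-1$. By \eqref{eq:affine}, the recursion for $Y_j$ modulo $\one$ becomes the difference equation
\[
\gamma_{j+1}=P\gamma_j+\mathbf f_j,\qquad
P\gamma=\Big(\gamma^2,\dots,\gamma^{n-1},\ M\gamma^1-\sum_{i=1}^{n-1}\gamma^i\Big),
\]
where $\mathbf f_j$ has period $n$. The characteristic equation of $P$ is $s+s^2+\dots+s^{n-1}=M-1$.

Let $n<M$ and $q=q_n(\ell)$. By the triangle inequality, all eigenvalues of $P$ have modulus greater than $1$. So $I-P^n$ is invertible and the difference equation has a periodic solution. Add to it the homogeneous solution $t\,q^j(1,q,\dots,q^{n-2})$. This gives (a) and (b) for $j\ge0$.

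Let $n=M$. Now $1$ is a simple eigenvalue with eigenvector $\one$, and all other eigenvalues have modulus greater than $1$. Consider the linear form
\[
\Sigma(\gamma_j)=\sum_{i=1}^{n-1}(n-i)\gamma_j^i=\sum_{i=1}^n(Y_j^i-Y_j^{p_j}).
\]
With $p=p_j$ and $p'=p_{j+1}$, \eqref{eq:affine} gives
\begin{equation}\label{eq:drift}
\Sigma(\gamma_{j+1})-\Sigma(\gamma_j)
=M\Big(\omega_{pp'}(\bar\tau_j)+(n-1)\log|\lambda_{p'}-\lambda_p|
-\sum_{i\ne p}\log|\lambda_i-\lambda_p|\Big).
\end{equation}
In particular $\Sigma P=\Sigma$. Sum \eqref{eq:drift} over one period with $\bar\tau_j$ constant. The terms $\omega_{pp'}$ cancel. The remaining sum has mean zero over all cyclic orderings, because each $p'\ne p$ follows $p$ in a fraction $1/(n-1)$ of them. Choose an ordering for which the sum is nonnegative, and then change one $\bar\tau_j$ per period to make it positive.

Split the difference equation along the $P$-invariant subspaces $\R\one$ and $\ker\Sigma$. On $\ker\Sigma$ it has a periodic solution. On $\R\one$ its solutions increase by a fixed positive amount per period. So there is a solution $\gamma_j=(t+c'j)\one+O(1)$ with $c'>0$. This gives (a) and (b) for $j\ge0$.

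In both cases we now extend the orbit backwards. Let $p'$ be the index of the smallest entry of $z'$, and let $p\ne p'$. By \eqref{eq:affine}, the point $z=\Lambda_{p,p',\tau}^{-1}(z')$ satisfies
\[
z^i=z'^i+O(1)\quad(i\ne p),\qquad
z^{p'}-z^p=\frac{z'^p-z'^{p'}}{M-1}+O(1).
\]
Apply this to $Y_0$ with $(p,p')=(n,1)$, and then to $Y_{-1}$ with $(p,p')=(1,n)$. Properties (a) and (b) are preserved with a smaller $c$.
\end{proof}

\begin{theorem}\label{thm:feedback}
Let $\ell$ be an integer with $2\le n\le2\ell$. For every starting point and every interval $\mathcal T$, there are $\eta>0$, $c>0$ and a feedback rule with the following property. The rule proposes $\hat\tau_j$ at the start of cycle $j$, with $[\hat\tau_j-\eta,\hat\tau_j+\eta]\subset\mathcal T$. Whenever $|\tau_j-\hat\tau_j|\le\eta$ for all $j$, we have for all large $k$
\[
\log\frac1{\|\g_k\|}\ge
\begin{cases}
c\,\rho_n(\ell)^k,& n<2\ell,\\
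c\,k^2,& n=2\ell.
\end{cases}
\]
\end{theorem}

\begin{proof}
Choose $\delta>0$ and a compact interval $\mathcal T'\subset\mathcal T$ such that, for every $j$, the function $\omega_{p_jp_j'}$ takes on $\mathcal T'$ all values within $2\delta$ of $\omega_{p_jp_j'}(\bar\tau_j)$. Let $\varepsilon_j(t)$ be the supremum of the error in \eqref{eq:approx} over $\tau\in\mathcal T$ and $\|z-Y_j(t)\|_\infty\le\delta$. By Lemma \ref{lem:reference}(b), $\sum_j\varepsilon_j(t)\le\delta/2$ for all large $t$.

Choose $t_N$ so that $Y_{-2}^n(t_N)-Y_{-2}^1(t_N)=y_N$. Then $t_N\to\infty$, and the vectors $z_N=Y_{-2}(t_N)$ satisfy the hypothesis of Lemma \ref{lem:entry}. Fix a large $N$, put $t=t_N$, and propose the parameters of that lemma for the first $N$ cycles. After adding a common multiple of $\one$ to all $Y_j$, we have $\|Z_N-Y_{-2}\|_\infty<\delta/2$. None of these cycles meets an eigenvalue, so $Z_N$ depends continuously on the parameters. The inequality therefore persists under errors of size $\eta$, if $\eta$ is small. We also take $\eta$ so small that the closed $\eta$-neighborhood of $\mathcal T'$ lies in $\mathcal T$, and that an error $\eta$ changes each $M\omega_{pp'}$ by at most $\delta/2$.

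Renumber the cycles so that cycle $N$ has index $-2$. In cycle $j\ge-2$, with $p=p_j$ and $p'=p_j'$, propose the solution $\hat\tau_j\in\mathcal T'$ of
\begin{equation}\label{eq:rule}
\omega_{pp'}(\hat\tau_j)=\omega_{pp'}(\bar\tau_j)
+\frac{M-1}{M}\big(Z_j^p-Y_j^p\big)-\big(Z_j^{p'}-Y_j^{p'}\big).
\end{equation}
We show by induction that
\begin{equation}\label{eq:tube}
\|Z_j-Y_j\|_\infty\le\frac\delta2+\sum_{i<j}\varepsilon_i\le\delta .
\end{equation}
If \eqref{eq:tube} holds for $j$, the correction in \eqref{eq:rule} is at most $2\delta$, so $\hat\tau_j$ exists. By \eqref{eq:affine} and \eqref{eq:rule}, entry $p$ of $\Lambda_{p,p',\hat\tau_j}(Z_j)$ equals $Y_{j+1}^p$. Hence $|Z_{j+1}^p-Y_{j+1}^p|\le\delta/2+\varepsilon_j$. For $i\ne p$, the difference $Z^i-Y^i$ changes by at most $\varepsilon_j$. This proves \eqref{eq:tube} for $j+1$.

By \eqref{eq:tube}, for $j\ge0$ the component with the second smallest depth in cycle $j$ has the smallest depth in cycle $j+1$. So the smallest depth increases in cycle $j$ by at least $Z_j^{p'}-Z_j^p$. Lemma \ref{lem:reference}(b) and the monotonicity of $m_k$ give, for large $k$, $m_k\ge c\,q_n(\ell)^{k/\ell}$ if $n<M$ and $m_k\ge ck^2$ if $n=M$. Apply \eqref{eq:norm}.
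\end{proof}

Drawing $\tau_j$ uniformly from $[\hat\tau_j-\eta,\hat\tau_j+\eta]$ gives an admissible rule with retard $\ell-1$. We can now combine the two directions. For a given problem and starting point, let $\rho^*(d)$ be the supremum of the R-orders that admissible rules with retard $d$ reach or exceed almost surely.

\begin{theorem}\label{thm:optimal}
For every $A$ and every starting point with $n\ge2$, the following hold.
\begin{enumerate}
\item[(a)] If $n=2d+2$, some admissible rule with retard $d$ has $\log(1/\|\g_k\|)=\Theta(k^2)$ almost surely, and every such rule has $\log(1/\|\g_k\|)=O(k^2)$ almost surely.
\item[(b)] If $n/2<d+1\le\ell_n$, and in particular if $d+1\le n\le2d+1$, then $\rho^*(d)=\rho_n(d+1)$, and this order is attained.
\item[(c)] If $d+1>\ell_n$, including $d=\infty$, then $\rho_n(\lfloor\ell_n\rfloor)\le\rho^*(d)\le\rho_n(\ell_n)$. As $n\to\infty$, both bounds equal
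\[
1+\frac{2t_*(2-t_*)+o(1)}{n^2},\qquad 2t_*(2-t_*)=1.2952\ldots,
\]
where $t_*=1.5936\ldots$ is the positive root of $t=2(1-e^{-t})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except the asymptotic formula follows from Theorems \ref{thm:threshold}, \ref{thm:order} and \ref{thm:feedback}, together with $\ell_n>n$.

Since $h'>\frac12$, \eqref{eq:ln} gives $(n-1)u_n\le2$. Hence $h(nu_n)=1+h(u_n)\to2$, so $nu_n\to t_*$. By \eqref{eq:q},
\[
\frac{\ell_n}{n}=\frac{e^{nu_n}-1}{2n(e^{u_n}-1)}\longrightarrow
\frac{e^{t_*}-1}{2t_*}=\frac1{2(2-t_*)} .
\]
Therefore $n^2\log\rho_n(\ell_n)=n^2u_n/\ell_n\to2t_*(2-t_*)$.

The sequence $n\log q_n(\lfloor\ell_n\rfloor)\le nu_n$ is bounded. By the same computation, each of its limit points $t$ satisfies $(e^t-1)/t=(e^{t_*}-1)/t_*$, so $t=t_*$. The lower bound thus has the same asymptotics.
\end{proof}

\section{Numerical values and open questions}\label{sec:values}

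Table \ref{tab:orders} evaluates Theorems \ref{thm:threshold} and \ref{thm:optimal} for small $n$ and $d$. The entries come from \eqref{eq:q}, not from experiments. Since $\ell_n/n\to1.2303\ldots$, retards beyond about $1.23\,n$ bring no further gain to leading order.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
 & $n=4$ & $n=5$ & $n=6$ & $n=7$ & $n=8$ & $n\ge9$\\
\midrule
$d=1$ & $e^{-\Theta(k^2)}$ & linear & linear & linear & linear & linear\\
$d=2$ & $1.085$ & $1.030$ & $e^{-\Theta(k^2)}$ & linear & linear & linear\\
$d=3$ & $1.105$ & $1.055$ & $1.027$ & $1.011$ & $e^{-\Theta(k^2)}$ & linear\\
\bottomrule
\end{tabular}
\caption{\textit{Best R-order, or best rate, of an admissible rule with retard $d$.}}
\label{tab:orders}
\end{table}

Three questions remain open. First, for $d+1>\ell_n$ we have determined $\rho^*(d)$ only up to the rounding of $\ell_n$. Second, our upper bounds cover the constant delay $v(k)=k-d$, but the rules that attain them are cyclic. We do not know the largest dimension in which a constant delay can be superlinear. Third, the theorems concern perturbed parameters. They do not decide whether the unperturbed BB method is only linearly convergent from almost every starting point when $n\ge5$.

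\end{document}
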